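# Nonlinear Observer Design in Discrete-time Systems: A Sharp Factor of Two between Detectability and Estimation with Polynomially Many Model Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\mathcal H_\infty$ observers for discrete-time systems whose dynamics and outputs contain nonlinearities with slopes in known intervals. We determine how wide these intervals may be, in the worst case over the system matrices, for observers that access the nonlinearities through polynomially many evaluations. Fix $\kappa>2$, and suppose that the associated difference inclusion stays detectable when every interval is widened by the factor $\kappa$. Then there is an $\mathcal H_\infty$ observer whose number of evaluations per step is polynomial in the dimensions, the detectability horizon and the logarithm of the size of the data. A parameter-dependent linear matrix inequality (LMI) on the widened intervals, with no gain and no matrix multiplier, yields such an observer of the same order as the plant. For every $\kappa<2$ both conclusions fail. There are $n$-dimensional classes that satisfy the hypotheses with constants independent of $n$, yet every observer that converges on the whole class needs $e^{\Omega(n)}$ evaluations per step. By comparison, constant-gain observers can fail at an arbitrarily small fraction of the detectable width. The upper bounds count evaluations only, and the arithmetic between evaluations may be exponential.

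## 1. Introduction

Observers supply the state variables that sensors do not, and they are a standard part of monitoring and feedback systems. For plants with Lipschitz nonlinearities, a design method is usually judged by the size of the slopes that it tolerates. The main approaches are:

a) constant-gain designs based on a norm bound [2, 3];

b) circle-criterion designs with additional injection terms [4, 5, 6];

c) LMI designs based on an interval for each partial derivative [7, 8];

d) moving horizon estimators [9, 10].

Within the third group, Mohite [1] treats discrete-time systems with nonlinear outputs. That paper enlarges the matrix multipliers in Young's inequality in order to reduce conservatism. At the other extreme, moving horizon estimation needs only incremental detectability [9, 11]. Its global guarantees, however, assume the exact solution of a nonconvex program [9] or an observer that is already available [10]. This leaves open how much conservatism can be removed at a reasonable cost, if any observer structure is allowed.

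We answer this question for the class of [1], taking the number of evaluations of the nonlinearities as the cost. Scale all slope intervals about their midpoints by a factor $\gamma$. Let $\gamma^*$ be the supremum of the scales at which the associated difference inclusion is detectable. When the nonlinearities may depend on time, $\gamma^*$ is the threshold for the existence of an observer of any kind. We prove the following.

- For each fixed $\kappa>2$ and all $\gamma<\gamma^*/\kappa$, polynomially many evaluations per step suffice (Theorems 1 and 2). The polynomial involves the dimensions, the detectability horizon at scale $\kappa\gamma$, and the logarithm of the size of the data.
- For each $0<\epsilon<1/2$ there are well-conditioned classes with $\gamma=(\frac12+\epsilon)\gamma^*$ that require exponentially many evaluations (Theorem 3). Their nonlinearities depend on all $n$ states. The bound holds for randomized observers with unlimited memory and access to derivatives.
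- On the same family, a constant gain cannot cover the class beyond $\sqrt{2/d}\,\gamma^*$, where the parameter $d$ can be arbitrarily large (Section 6). No choice of multipliers or Lyapunov function changes this.

Thus one half is the worst-case limit for the removal of conservatism, and it can be approached. We know of no earlier result that reaches a dimension-independent fraction of $\gamma^*$ on this whole class with polynomially many evaluations.

Several ideas come from elsewhere. The oracle model and the use of nested hidden regions go back to Nemirovski and Yudin [12]. Deleting a fraction of a candidate set with each query is the method of [13, 14] for fixed points of contractions, where the $\ell_1$ case is now solvable in polynomial time [15]. In our problem no contraction is given and the equations are noisy and overdetermined. We also use the variance argument behind Kirszbraun's theorem [16], with a reweighting related to that of [17]. The factor two comes from Lemma 2, an inequality for independent pairs in the spirit of [18].

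Section 2 collects notation and tools, and Section 3 states the problem. Section 4 contains the three theorems. Section 5 discusses variants and scope, Section 6 gives examples, and Section 7 concludes.

## 2. Nomenclature and Prerequisites

### 2.1. Notations

The Euclidean norm is $\|\cdot\|$, and $\|e\|_P^2=e^\top Pe$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ have their usual meaning. The identity matrix is $\mathbb I$, the all-ones vector is $\mathbf 1$, and $t_+=\max(t,0)$. Matrix inequalities refer to the semidefinite order. For $\kappa>2$ we put
$$\chi=\frac1{\log_2(2-2/\kappa)}.$$
The symbol $c_\kappa$ denotes constants that depend only on $\kappa$.

### 2.2. Preliminaries

**Lemma 1 (Standard facts).**

1. For $u\ge0$, the kernel $e^{-u\|q-q'\|_1}$ is positive semidefinite, since $e^{-u\|q\|_1}$ is the characteristic function of a vector of independent Cauchy variables.
2. A 1-Lipschitz map from a subset of a Euclidean space to a Euclidean space has a 1-Lipschitz extension to the whole space [16].
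3. The average of $J$ independent variables with values in $[0,2]$ lies at least $t$ below its mean with probability at most $e^{-Jt^2/2}$ [19].
4. A uniformly random sign vector $s$ satisfies $\mathbb E|s^\top x|\ge\|x\|/\sqrt2$ [20].

In the next lemma, a pair $(q_a,p_a)$ is a guess that an unknown Lipschitz function takes the value $p_a$ at $q_a$. If guesses often contradict each other by a factor greater than two, then one evaluation refutes many of them.

**Lemma 2 (Pair inequality).** Let $\pi$ be a probability measure on a finite set whose elements $a$ carry data $q_a\in\mathbb R^{\bar n}$ and $p_a,t_a\in\mathbb R$. Put $d_{ab}=\gamma\|q_a-q_b\|_1+d_0$, with $\gamma\ge0$ and $d_0>0$. Let $a,b$ be independent with law $\pi$. If $\kappa>2$ and $\Pr[|p_a-p_b|>\kappa d_{ab}]\ge\theta>0$, then
$$\Pr[|p_a-t_b|>d_{ab}]\ge\tfrac14(\theta/2)^\chi.\tag{1}$$

*Proof.* Let $\delta$ be the left side of (1). Call $(a,b)$ *regular* if $|p_a-t_b|\le d_{ab}$ and $|p_b-t_a|\le d_{ab}$. Irregular pairs have probability at most $2\delta$. Define
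$$r_a=p_a-t_a,\qquad \mathcal K_{ab}=\frac{2\sqrt{|r_ar_b|}}{|r_a|+|r_b|+2d_{ab}}\in[0,1].$$
For a regular pair,
$$|r_a+r_b|=|(p_a-t_b)+(p_b-t_a)|\le2d_{ab}.$$
If also $r_ar_b>0$, then $|r_a|+|r_b|\le 2d_{ab}$, and so $\mathcal K_{ab}\le1/2$.

Now take a regular pair with $p_a-p_b>\kappa d_{ab}$. Then
$$r_a=(p_a-p_b)+(p_b-t_a)>(\kappa-1)d_{ab},$$
and likewise $-r_b>(\kappa-1)d_{ab}$. Let $r\le r'$ be the numbers $|r_a|,|r_b|$ in increasing order. The signs are opposite, so $r'\le r+2d_{ab}$. On this range $\mathcal K_{ab}$ increases with $r'$. Hence
$$\mathcal K_{ab}\ge\frac r{r+d_{ab}}>1-\frac1\kappa.$$
The case $p_b-p_a>\kappa d_{ab}$ is symmetric.

For $\alpha>0$, the quantity $(|r_a|+|r_b|+2d_{ab})^{-\alpha}$ is a positive constant times
$$\int_0^\infty u^{\alpha-1}e^{-u|r_a|}e^{-u|r_b|}e^{-2ud_{ab}}\,du.$$
By Lemma 1(1), the kernel $\operatorname{sgn}(r_a)\operatorname{sgn}(r_b)\mathcal K_{ab}^\alpha$ is therefore positive semidefinite. Its expectation is nonnegative, which gives
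$$0\le2\delta+2^{-\alpha}-(\theta-2\delta)(1-1/\kappa)^\alpha\le4\delta+2^{-\alpha}-\theta(1-1/\kappa)^\alpha.$$
Choose $\alpha=\chi\log_2(2/\theta)$. Then $\theta(1-1/\kappa)^\alpha=2\cdot2^{-\alpha}$, so $4\delta\ge2^{-\alpha}=(\theta/2)^\chi$. ∎

## 3. Problem statement

Consider the system
$$\begin{aligned}x_{k+1}&=Ax_k+G\varphi_k(x_k)+B_1u_k+E\omega_k,\\ y_k&=Cx_k+F\varphi_k(x_k)+B_2u_k+D\omega_k,\end{aligned}\tag{2}$$
with state $x_k\in\mathbb R^n$, known input $u_k$ and disturbance $\omega_k\in\mathbb R^{n_\omega}$. The $m$ components of $\varphi_k(x)$ have the form $f_{k,i}(H_ix)$, with $H_i\in\mathbb R^{\bar n\times n}$. The class $\mathcal F_\gamma$ consists of the nonlinearities that satisfy
$$|f_{k,i}(q)-f_{k,i}(q')|\le\gamma\|q-q'\|_1\quad\text{for all }k,i,q,q'.\tag{3}$$

**Remark 1.** This contains the class of [1]. Stack the state and output nonlinearities into one vector. Move the midpoints of their slope intervals into $A$ and $C$, and multiply each row of $H_i$ by the corresponding half-width. The reformulated Lipschitz property of [7] then becomes (3) with $\gamma=1$. Other values of $\gamma$ scale every interval about its midpoint.

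An *observer* computes $\hat x_k$ from an initial guess $\hat x_0$ and the data $(u_j,y_j)_{j<k}$. With $e_k=x_k-\hat x_k$, the objective is the $\mathcal H_\infty$ criterion
$$\sum_{k\ge0}\|e_k\|^2\le\mu\sum_{k\ge0}\|\omega_k\|^2+\nu\|e_0\|^2.\tag{4}$$

A *black-box observer* is one algorithm for the whole class. It knows $\gamma$ and the matrices, and it learns about $f_{k,i}$ only by evaluating it at points of its choice. The observer of [1] is of this kind, with $m$ scalar evaluations per step.

The difference of two trajectories of (2) with the same input solves the following inclusion $\mathcal I_\sigma$ with $\sigma=\gamma$:
$$e_{k+1}=Ae_k+Gp_k+Ew_k,\qquad \eta_k=Ce_k+Fp_k+Dw_k,\qquad |p_{k,i}|\le\sigma\|H_ie_k\|_1.\tag{5}$$
A solution is *silent* if $w=0$ and $\eta=0$. We call $\mathcal I_\sigma$ *detectable* if every infinite silent solution has $e_k\to0$. Assuming that $(A,C)$ is detectable, put
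$$\gamma^*=\sup\{\sigma\ge0:\mathcal I_\sigma\text{ is detectable}\}.$$

A *certificate at level $\sigma$* is a tuple $(T,P_0,P_1,\mu,\tau)$, with $T\ge1$, $P_0,P_1>0$ and $\mu,\tau>0$, such that every solution of (5) satisfies
$$\|e_T\|_{P_1}^2\le\|e_0\|_{P_0}^2+\sum_{k<T}\big(\mu\|w_k\|^2+\tau\|\eta_k\|^2\big).\tag{6}$$

**Lemma 3.** If $\mathcal I_\sigma$ is detectable, there are an integer $N\ge1$ and a number $K\ge1$ such that $(T,c_T\mathbb I,\mathbb I,K,K)$ is a certificate at level $\sigma$ for $1\le T\le N$. Here $c_N=1/18$, and $c_T=K$ for $T<N$.

*Proof.* The solutions form a closed cone and satisfy $\|e_{k+1}\|\le c(\|e_k\|+\|w_k\|)$ for some $c\ge1$. There is $T_0$ such that every silent solution of length $T_0$ has $\|e_k\|\le\|e_0\|/2$ for some $1\le k\le T_0$. Otherwise a diagonal argument would give an infinite silent solution with $\|e_k\|\ge1/2$ for all $k$.

Iterating, silent solutions of length $N$ satisfy $\|e_N\|\le c^{T_0}2^{-\lfloor N/T_0\rfloor}\|e_0\|$. Choose $N$ so that this factor is at most $1/5$.

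The solutions of length $N$ with $\|e_0\|^2+\sum\|w_k\|^2=1$ and $\|e_N\|^2\ge\|e_0\|^2/18$ form a compact set, and none of them is silent. On this set $\sum(\|w_k\|^2+\|\eta_k\|^2)$ is bounded away from zero. This proves the case $T=N$ for large $K$. The growth bound gives the cases $T<N$. ∎

We call $(N,K)$ the *detectability constants* and $N$ the *horizon*. In all complexity bounds, $\Gamma\ge18$ is an upper bound on the dimensions, on $\sigma$, and on the norms of $A,C,D,E,F,G,H_i$. It also bounds $\|P_0\|,\|P_0^{-1}\|,\|P_1\|,\mu,1/\mu,\tau$ for the certificates in use.

The problem is to find the largest fraction of $\gamma^*$ up to which black-box observers can always achieve (4) with a number of evaluations per step that is polynomial in the dimensions, $N$ and $\log\Gamma$.

## 4. Main result

We first solve a static problem. Let $f_1,\dots,f_M$ be $\gamma$-Lipschitz for $\|\cdot\|_1$ and available only by evaluation. Let $q_i,p_i,\xi,\zeta$ be known affine maps on $\mathbb R^\ell$, with $\ell\ge M$. The map $q_i$ takes values in $\mathbb R^{\bar n}$, the map $p_i$ is scalar, and $\xi,\zeta$ take values in Euclidean spaces.

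Call $v\in\mathbb R^\ell$ *exact* if $p_i(v)=f_i(q_i(v))$ for all $i$. Write $\Delta$ for the difference between the values of a map at $v$ and $v'$. Assume that $v=0$ is exact and that, for known $\kappa>2$ and $\Lambda\ge2$, the following hold.

- **(H1)** $\|\Delta\zeta\|\le\|\Delta\xi\|+\Lambda\max_i(|\Delta p_i|-\kappa\gamma\|\Delta q_i\|_1)_+$ for all $v,v'$.
- **(H2)** $\|v\|\le\Lambda\|\xi(v)\|$ for every exact $v$.
- **(H3)** Each of $\|\Delta\xi\|$, $\|\Delta\zeta\|$, $|\Delta p_i|$ and $\gamma\|\Delta q_i\|_1$ is at most $\Lambda\|v-v'\|$.

**Lemma 4.** For $0<\varepsilon\le1$, a deterministic algorithm using at most $c_\kappa\varepsilon^{-4\chi-3}\ell M^\chi\log^3(\Lambda/\varepsilon)$ evaluations finds $z$ such that
$$\|\zeta(v)-z\|\le(1+2\varepsilon)\|\xi(v)\|\quad\text{for every exact }v.\tag{7}$$

*Proof.* If $\xi(0)=0$, then $z=\zeta(0)$ works by (H1). Otherwise rescale $v$ and all values by a common factor so that $\|\xi(0)\|=1$. This preserves the hypotheses. By (H2) and (H3), an exact $v$ has $1\le(1+\Lambda^2)\|\xi(v)\|$, and hence $\|\xi(v)\|\ge1/(2\Lambda^2)$.

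*Candidates.* Set
$$W=\frac8\varepsilon,\qquad h=\frac{\varepsilon}{64\kappa\Lambda^4},\qquad d_0=2\Lambda h,\qquad\delta=\tfrac14(2MW^4)^{-\chi}.$$
Take an $h$-net of the ball $\|v\|\le\Lambda W$ consisting of at most $(1+2\Lambda W/h)^\ell$ points of that ball. Let $S$ be the set of net points with $\|\xi\|\ge1/(4\Lambda^2)$. We call them candidates, and write $\xi_a=\xi(a)$ and $\zeta_a=\zeta(a)$. Every exact $v$ with $\|\xi(v)\|\le W$ is within $h$ of a candidate.

After evaluating $t=f_i(c)$, delete every candidate $a$ with
$$|p_i(a)-t|>\gamma\|q_i(a)-c\|_1+d_0.$$
By (H3), a candidate within $h$ of an exact point is never deleted. In particular, some candidate always survives.

Two candidates *conflict* if $|\Delta p_i|>\kappa(\gamma\|\Delta q_i\|_1+d_0)$ for some $i$. If $a,b$ do not conflict, then (H1) gives
$$\|\zeta_a-\zeta_b\|\le\|\xi_a-\xi_b\|+\frac{\varepsilon}{32\Lambda^2}.\tag{8}$$

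*Cuts.* Let $\pi$ be a probability measure on the survivors under which an independent pair conflicts with probability at least $W^{-4}$. Some index $i$ produces a conflict with probability at least $W^{-4}/M$. For each $b$, let $t_b$ be an answer to the query $f_i(q_i(b))$ that would delete the least $\pi$-mass. By Lemma 2, this least mass is at least $\delta$ for some $b$.

Thus there is a query that deletes $\pi$-mass at least $\delta$, whatever its answer. It can be selected without any evaluation. We call it a *cut for $\pi$*.

The algorithm runs in phases. At the start of a phase, let $R$ be the smallest value of $\|\xi_a\|$ among the survivors. It is kept fixed during the phase. The last term of (8) is at most $\varepsilon R/8$.

*Step A: fitting the small candidates.* Let $\mathcal T$ be the current set of survivors with $\|\xi_a\|\le WR$. With $|S|$ the initial number of candidates, define
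$$s=2+\max\{4\varepsilon^{-1}\log_2|S|,\ \log_2(2W^2/\delta)\},$$
$$\rho_a(z)=\frac{\|\zeta_a-z\|}{\|\xi_a\|},\qquad\Phi_t(z)=\sum_{a\in\mathcal T}\rho_a(z)^t.$$
Note that $|S|^{1/s}\le1+\varepsilon/4$. Let $z$ minimize $\Phi_s$, and put $\lambda=\Phi_s(z)^{1/s}$. Then $\rho_a\le\lambda$ on $\mathcal T$. If $\lambda\le1+\varepsilon$, which includes the case of empty $\mathcal T$, go to Step B.

Otherwise let $\pi_a$ be proportional to $\rho_a^{s-2}\|\xi_a\|^{-2}$ on $\mathcal T$. The optimality of $z$ says that $z=\mathbb E_\pi\zeta_a$. Put
$$X^2=\mathbb E_\pi\|\xi_a\|^2\ge R^2,\qquad Y^2=\mathbb E_\pi\|\zeta_a-z\|^2.$$
Hölder's inequality gives $\Phi_{s-2}\le|S|^{2/s}\lambda^{s-2}$. Therefore
$$\frac YX=\Big(\frac{\Phi_s}{\Phi_{s-2}}\Big)^{1/2}\ge\frac\lambda{1+\varepsilon/4}.$$

Let $\theta$ be the probability that an independent pair conflicts. Every pair in $\mathcal T$ has $\|\zeta_a-\zeta_b\|\le2\lambda WR$. Also $\mathbb E\|\zeta_a-\zeta_b\|^2=2Y^2$ and $\mathbb E\|\xi_a-\xi_b\|^2\le2X^2$. Inequality (8) and Minkowski's inequality now give
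$$\sqrt2\,Y\le\sqrt2\,X+\varepsilon R/8+2\lambda WR\sqrt\theta.$$
Using $X\ge R$ and $\lambda>1+\varepsilon$, we obtain
$$2W\sqrt\theta\ge\sqrt2\Big(\frac1{1+\varepsilon/4}-\frac1{1+\varepsilon}\Big)-\frac\varepsilon8\ge\frac\varepsilon4.$$
Hence $\theta\ge W^{-4}$. Make a cut for $\pi$ and repeat Step A.

To measure progress, let $\mathcal B\subset\mathcal T$ be the deleted set and put $\beta=\lambda^{-s}\sum_{\mathcal B}\rho_a^s$. We have $\pi(\mathcal B)\ge\delta$, and $R\le\|\xi_a\|\le WR$ on $\mathcal T$. Also $\Phi_{s-2}\ge\lambda^{s-2}$, because $\rho_a\le\lambda$. With Hölder's inequality these facts give
$$\delta W^{-2}\lambda^{s-2}\le\sum_{\mathcal B}\rho_a^{s-2}\le2\beta^{1-2/s}\lambda^{s-2}.$$
By the choice of $s$,
$$\beta\ge\Big(\frac{\delta}{2W^2}\Big)^{1+2/(s-2)}\ge\frac\delta{8W^2}.$$
So each cut multiplies $\min\Phi_s$ by at most $1-\delta/(8W^2)$. Initially $\min\Phi_s\le\Phi_s(\zeta(0))\le(8W\Lambda^4)^s$. Step A therefore ends after at most $1+8W^2\delta^{-1}s\ln(8W\Lambda^4)$ cuts.

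*Step B: testing the large candidates.* Keep $z$ fixed. Let $S_0$ be the set of survivors with $\|\xi_a\|\le2R$, and let $S_1$ be the set of survivors with $\rho_b(z)>1+\varepsilon$. By Step A, every $b\in S_1$ has $\|\xi_b\|>WR$.

Every pair $(a,b)\in S_0\times S_1$ conflicts. Otherwise (8) would give
$$\|\zeta_b-z\|\le\|\xi_b\|+2R+\varepsilon R/8+2(1+\varepsilon)R\le\|\xi_b\|+7R\le(1+\varepsilon)\|\xi_b\|.$$
While both sets are nonempty, make a cut for the equal mixture of their uniform distributions. Its conflict probability is at least $1/2$. Each cut multiplies $|S_0||S_1|$ by at most $1-\delta$, so one set is empty after at most $1+2\delta^{-1}\ln|S|$ cuts. If $S_1$ is empty, return $z$. Otherwise start a new phase, in which $R$ has at least doubled.

*Cost.* All candidates satisfy $1/(4\Lambda^2)\le\|\xi_a\|\le2\Lambda^2W$. There are thus at most $1+\log_2(8W\Lambda^4)$ phases. Since $s\le c_\kappa\varepsilon^{-1}\ell\log(\Lambda/\varepsilon)$, the stated bound follows.

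*Correctness.* At termination every survivor has $\rho_a(z)\le1+\varepsilon$. An exact $v$ with $\|\xi(v)\|\le W$ is within $h$ of a survivor, so
$$\|\zeta(v)-z\|\le(1+\varepsilon)\|\xi(v)\|+3\Lambda h\le(1+2\varepsilon)\|\xi(v)\|.$$
In particular $\|\zeta(0)-z\|\le3$. For an exact $v$ with $\|\xi(v)\|>W$, apply (H1) to $v$ and $0$. This gives $\|\zeta(v)-z\|\le\|\xi(v)\|+4\le(1+\varepsilon)\|\xi(v)\|$. ∎

We next apply this to a window of measurements.

**Lemma 5.** Let $\kappa>2$ and $0<\varepsilon\le1$, and let $(T,P_0,P_1,\mu,\tau)$ be a certificate at level $\kappa\gamma$. For any nonlinearity in $\mathcal F_\gamma$, any prior $\bar x$ and any data $(u_j,y_j)_{k\le j<k+T}$ generated by (2), one can compute $\hat x$ with
$$\|x_{k+T}-\hat x\|_{P_1}^2\le(1+2\varepsilon)^2\Big(\|x_k-\bar x\|_{P_0}^2+\mu\sum_{j=k}^{k+T-1}\|\omega_j\|^2\Big).\tag{9}$$
The number of evaluations is at most $c_\kappa\varepsilon^{-4\chi-3}(n+m+n_\omega)m^\chi T^{\chi+4}\log^3(\Gamma/\varepsilon)$.

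*Proof.* Take $k=0$. Simulate (2) from $\bar x$ with $\omega=0$, using $M=Tm$ evaluations. Let $\bar p_j$ be the resulting values of the nonlinearity. Now regard these values as free variables $p_j$, and put
$$v=\big(x_0-\bar x,\ (\omega_j)_{j<T},\ (p_j-\bar p_j)_{j<T}\big).$$
Equation (2), with $p_j$ in place of $\varphi_j(x_j)$, defines affine maps $x_j(v)$ and $y_j(v)$. Set $q_{j,i}=H_ix_j(v)$, $\zeta=P_1^{1/2}x_T(v)$ and
$$\xi=\Big(P_0^{1/2}(x_0-\bar x),\ \sqrt\mu\,(\omega_j)_{j<T},\ \sqrt\tau\,(y_j(v)-y_j)_{j<T}\Big).$$
The exact points are the trajectories of (2), and $v=0$ is one of them.

We check the hypotheses with $\Lambda=\Gamma^{O(T)}$, where the implied constant is absolute. Condition (H3) follows from the linear recursion. For an exact point, $|p_{j,i}-\bar p_{j,i}|\le\gamma\|H_i(x_j(v)-x_j(0))\|_1$, and induction on $j$ gives (H2).

For (H1), let $(e,w,p,\eta)$ be the differences of the states, disturbances, nonlinear values and outputs of two arbitrary points. Put
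$$\varsigma=\max_{j,i}\big(|p_{j,i}|-\kappa\gamma\|H_ie_j\|_1\big)_+.$$
Construct a solution $(e',w,p',\eta')$ of $\mathcal I_{\kappa\gamma}$ recursively. Start from $e'_0=e_0$, and obtain $p'_{j,i}$ by clipping $p_{j,i}$ to absolute value at most $\kappa\gamma\|H_ie'_j\|_1$. Then
$$|p_{j,i}-p'_{j,i}|\le\varsigma+\kappa\gamma\|H_i(e_j-e'_j)\|_1.$$
By induction, the primed and unprimed sequences differ by at most $\Gamma^{O(T)}\varsigma$. Applying (6) to the primed solution proves (H1).

Take $z$ from Lemma 4 and put $\hat x=P_1^{-1/2}z$. The true trajectory is exact, and the last block of its $\xi$ is zero. So (7) is (9). ∎

The first theorem is a design condition in LMI form. For $\Theta\in\mathbb R^{m\times\bar n}$ with rows $\Theta_i$, let $J_\Theta$ be the matrix with rows $\Theta_iH_i$. Put
$$\mathbb A_\Theta=\begin{bmatrix}A+GJ_\Theta&E\end{bmatrix},\qquad\mathbb C_\Theta=\begin{bmatrix}C+FJ_\Theta&D\end{bmatrix}.$$

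**Theorem 1.** Fix $\kappa>2$ and $0<\varepsilon\le1$. Suppose that $P>\mathbb I$ and $\mu,\tau>0$ satisfy
$$(1+2\varepsilon)^2\mathbb A_\Theta^\top P\mathbb A_\Theta\le\begin{bmatrix}P-\mathbb I&0\\0&\mu\mathbb I\end{bmatrix}+\tau\mathbb C_\Theta^\top\mathbb C_\Theta\quad\text{for all }\Theta\in[-\kappa\gamma,\kappa\gamma]^{m\times\bar n}.\tag{10}$$
Then a deterministic black-box observer of the form $\hat x_{k+1}=\mathcal O_k(\hat x_k,u_k,y_k)$ satisfies (4) on $\mathcal F_\gamma$, with this $\mu$ and with $\nu=\lambda_{\max}(P)$. Its number of evaluations per step is at most
$$c_\kappa\varepsilon^{-4\chi-3}(n+m+n_\omega)m^\chi\log^3(\Gamma/\varepsilon).$$

*Proof.* The constraint in (5) holds exactly when $p_k=J_\Theta e_k$ for some $\Theta$ with entries in $[-\sigma,\sigma]$. Thus (10) says that $(1,P-\mathbb I,(1+2\varepsilon)^2P,\mu,\tau)$ is a certificate at level $\kappa\gamma$. Apply Lemma 5 with $\bar x=\hat x_k$. This gives
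$$\|e_{k+1}\|_P^2-\|e_k\|_P^2+\|e_k\|^2-\mu\|\omega_k\|^2\le0.\tag{11}$$
Summing over $k$ proves (4). ∎

Inequality (11) is the dissipation inequality from which [1] starts. If a constant gain satisfies it strictly on a box of slopes, then (10) holds on that same box, with the same $P$ and $\mu$, for small $\varepsilon$ and large $\tau$. To see this, write $\mathbb A_\Theta=(\mathbb A_\Theta-L\mathbb C_\Theta)+L\mathbb C_\Theta$ and use Young's inequality and compactness. The converse fails, as Section 6 shows.

The second theorem needs no Lyapunov function. Its parts (a) and (b) are of a familiar type [9, 11], and serve to identify $\gamma^*$ as the existence threshold.

**Theorem 2.**

(a) If $\mathcal I_\gamma$ is not detectable, then some member of $\mathcal F_\gamma$, possibly time-varying, admits no observer satisfying (4).

(b) If $\mathcal I_\gamma$ is detectable, then every member of $\mathcal F_\gamma$ admits an observer satisfying (4) for some $\mu,\nu$.

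(c) Let $\kappa>2$, and let $\mathcal I_{\kappa\gamma}$ be detectable with constants $(N,K)$. Then a deterministic black-box observer satisfies (4) on $\mathcal F_\gamma$ with $\mu=\nu=18KN$, and converges exponentially when $\omega=0$. Its number of evaluations per step is at most
$$c_\kappa(n+m+n_\omega)\,m^\chi N^{\chi+4}\log^3\Gamma.$$
A suitable $\kappa$ exists whenever $\gamma<\gamma^*/2$.

*Proof.* (a) Take a silent solution that does not tend to zero, and write $p_k=J_{\Theta(k)}e_k$ with the entries of $\Theta(k)$ in $[-\gamma,\gamma]$. Let $\varphi_k(x)=J_{\Theta(k)}x$, $u=0$ and $\omega=0$. The trajectories $x_k=0$ and $x_k=e_k$ have the same output, and no estimate converges to both.

(c) For $k\ge1$ put $T=\min(k,N)$. Compute $\hat x_k$ by Lemma 5 with $\varepsilon=1$, the prior $\hat x_{k-T}$, and the certificate of Lemma 3. Then
$$\|e_k\|^2\le9K\|e_0\|^2+9K\sum_{j<k}\|\omega_j\|^2\qquad(k<N),$$
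$$\|e_k\|^2\le\tfrac12\|e_{k-N}\|^2+9K\sum_{j=k-N}^{k-1}\|\omega_j\|^2\qquad(k\ge N).$$
This gives exponential convergence when $\omega=0$. Each $\omega_j$ occurs in at most $N$ of these inequalities. Summing over $k\le k_1$ yields
$$\tfrac12\sum_{k\le k_1}\|e_k\|^2\le9KN\Big(\|e_0\|^2+\sum_j\|\omega_j\|^2\Big),$$
which proves (4).

(b) Apply Lemma 3 at level $\gamma$. On the trajectories of a window with given inputs, the map $(\sqrt{c_T}\,x_0,\sqrt K\omega,\sqrt Ky)\mapsto x_T$ is 1-Lipschitz. Extend it by Lemma 1(2), and evaluate the extension at $(\sqrt{c_T}\,\bar x,0,\sqrt Ky)$ with the measured $y$. The resulting estimate satisfies (9), so the argument for (c) applies. ∎

We now show that the factor two cannot be lowered. Let $d\ge2$ be a power of two and let $n$ be a multiple of $d$. Split $x\in\mathbb R^n$ into blocks $x^1,\dots,x^{n/d}\in\mathbb R^d$. The system $\Sigma_{n,d}$ is
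$$x_{k+1}=2x_k,\qquad y_k=Cx_k+\varphi_k(x_k)+\omega_k,\qquad(Cx)_{l,s}=\frac{s^\top x^l}d.\tag{12}$$
It has one output for each block $l$ and each $s\in\{\pm1\}^d$, so $m=2^dn/d$. We take $H_i=\mathbb I/n$. Condition (3) then says that each component of $\varphi_k$ is $\gamma$-Lipschitz for the norm $\|x\|_*=\|x\|_1/n$.

**Theorem 3.**

(a) The system $\Sigma_{n,d}$ has $\gamma^*=1$. At each level $\sigma<1$, its detectability constants can be taken as $N=1$ and $K=8d^2/(1-\sigma)^2$. Inequality (10) holds on the box of radius $\sigma$ with $\varepsilon=1$, $P=2\mathbb I$ and $\mu=\tau=18K$.

(b) Let $0<\epsilon<1/2$, $d\ge4/\epsilon$ and $\gamma=\frac12+\epsilon$. Consider a black-box observer that makes at most $(k+1)Q$ evaluations before issuing $\hat x_k$, where
$$Q+1\le\frac{\exp(\epsilon^2n/(8d))}{20\log_2(8/\epsilon)}.\tag{13}$$
It may be randomized and have unlimited memory. Each evaluation may return the germ of the whole vector $\varphi$ at the chosen point, and so all derivatives that exist there. Then there are a time-invariant $\varphi\in\mathcal F_\gamma$ and an initial state such that, with $\omega=0$, almost surely
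$$\|x_k-\hat x_k\|\ge\frac\epsilon{16}\,2^{k/2}\quad\text{for all large }k.$$

Consequently, for every $\kappa<2$, Theorems 1 and 2(c) fail with any polynomial in place of the stated bounds.

*Proof.* (a) Let $a$ be the vector with entries $a_l=\|e^l\|_1/d$. Their average is $\|e\|_*$. In each block, select an output whose sign vector matches $e^l$. If $\|p\|_\infty\le\sigma\|e\|_*$, these outputs give
$$\|Ce+p\|\ge\|a\|-\sigma\sqrt{n/d}\,\|e\|_*\ge(1-\sigma)\|a\|\ge\frac{1-\sigma}d\|e\|.$$
Since $Ce+p=\eta-w$, we get $\|2e\|^2\le K(\|w\|^2+\|\eta\|^2)$. This proves the claims for $\sigma<1$. At $\sigma=1$, the choice $e_k=2^k\mathbf 1$, $p_k=-Ce_k$ is a silent solution.

(b) We hide an infinite sequence of digits in the initial state. The output will not depend on the digits, and finding each of them will take many evaluations.

*Digits.* Consider the rows of the Sylvester–Hadamard matrix of order $d$. Distinct rows are at $\ell_1$ distance $d$, and all columns but one are balanced. Let $\mathcal D\subset\{\pm1\}^n$ consist of the vectors whose blocks are such rows. As $v$ ranges over $\mathcal D$, each entry of $Cv$ stays in an interval of length one. Let $r$ be the vector of midpoints of these intervals, so that
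$$\|r-Cv\|_\infty\le\tfrac12\quad(v\in\mathcal D).\tag{14}$$
For uniform $v\in\mathcal D$ and any fixed $c\in\mathbb R^n$,
$$\Pr\big[\|v-c\|_*\le1-\tfrac34\epsilon\big]\le\beta:=\exp\big(-\epsilon^2n/(8d)\big).\tag{15}$$
Indeed, clipping $c$ to $[-1,1]^n$ only decreases the distance. The variables $\|v^l-c^l\|_1/d$ are then independent, lie in $[0,2]$, and have means at least $1-1/d\ge1-\epsilon/4$. Lemma 1(3) with $t=\epsilon/2$ gives (15).

*The nonlinearity.* Choose a smooth $\psi:\mathbb R^n\to[0,1]$ that equals one for $\|x\|_*\le\epsilon/4$, vanishes for $\|x\|_*\ge1-\frac34\epsilon$, and is $(1+2\epsilon)$-Lipschitz for $\|\cdot\|_*$. It is obtained by mollifying a piecewise linear function of the norm, which is possible because $(1-\epsilon)(1+2\epsilon)>1$.

Let $v_0,v_1,\dots$ be independent uniform elements of $\mathcal D$. Put $\lambda=\epsilon/8$ and $c_j=\sum_{i\le j}\lambda^iv_i$, with limit $c_\infty$. Let $\Pi_j\subset\Omega_j$ be the closed $\|\cdot\|_*$-balls about $c_j$ of radii $\lambda^j\epsilon/4$ and $\lambda^j(1-\frac34\epsilon)$. Since $2\lambda=\epsilon/4$, we have $\Omega_{j+1}\subset\Pi_j$. Hence $c_\infty$ lies in every $\Pi_j$. Define
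$$g(x)=\sum_{j\ge0}\lambda^j(r-Cv_j)\,\psi\big(\lambda^{-j}(x-c_j)\big).\tag{16}$$
The derivative of term $j$ vanishes outside $\Omega_j\setminus\Pi_j$, and these sets are disjoint. By (14), each component of each partial sum is $\gamma$-Lipschitz. The same holds for the uniform limit $g$. Moreover,
$$Cc_\infty+g(c_\infty)=\frac r{1-\lambda}.$$

The support of $g$ lies in $\{\|x\|_*<2\}$. Put $o=6\cdot\mathbf 1$ and
$$\varphi(x)=\sum_{k\ge0}2^kg(2^{-k}x-o),\qquad x_0=o+c_\infty.$$
The terms have compact supports in the disjoint shells $2^{k+2}<\|x\|_*<2^{k+3}$. So $\varphi\in\mathcal F_\gamma$. The trajectory and the output are
$$x_k=2^k(o+c_\infty),\qquad y_k=2^k\Big(Co+\frac r{1-\lambda}\Big).$$
The output is the same for all digit sequences.

*The cost of a digit.* Each evaluation of $\varphi$ can be answered from the germ of $g$ at a single point known to the observer. Call that point a *probe*. Count $2^{-k}\hat x_k-o$ as a probe too, and number all probes in order. Let $t_j$ be the index of the first probe in $\Omega_j$, or $\infty$ if there is none. With $t_{-1}=1$, the sequence $t_j$ is nondecreasing.

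Condition on the observer's random seed and on $v_0,\dots,v_{j-1}$. Simulate the observer with the same outputs, but with the terms of index at least $j$ removed from (16). The simulated probes are then fixed points. The removed terms vanish near every point outside $\Omega_j$, so the real probes agree with the simulated ones up to and including the first probe in $\Omega_j$. In particular, the conditioning determines $t_{j-1}$.

Put $U=\lfloor1/(2\beta)\rfloor$. The event $t_j<t_{j-1}+U$ requires one of $U$ fixed points to lie in $\Omega_j$. By (15), its conditional probability is at most $U\beta\le1/2$. The strong law for bounded martingale differences therefore gives
$$\liminf_{j\to\infty}t_j/j\ge U/2\quad\text{almost surely}.$$

By (13), $U\ge1/(4\beta)\ge5(Q+1)\log_2(1/\lambda)$. Put $j(k)=\lceil k/(2\log_2(1/\lambda))\rceil$. Then almost surely $t_{j(k)}>(k+1)(Q+1)$ for all large $k$. The probe $2^{-k}\hat x_k-o$ has index at most $(k+1)(Q+1)$, so it lies outside $\Omega_{j(k)}$. Since $c_\infty\in\Pi_{j(k)}$,
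$$\|x_k-\hat x_k\|\ge\|x_k-\hat x_k\|_*\ge2^k(1-\epsilon)\lambda^{j(k)}\ge\frac\epsilon{16}2^{k/2}.$$
By Fubini's theorem, some fixed digit sequence has this property for almost every seed. This proves (b).

Finally, given $\kappa<2$, choose $\epsilon$ with $\kappa(\frac12+\epsilon)<1$, fix $d\ge4/\epsilon$, and let $n$ grow. By (a), the hypotheses at level $\kappa\gamma$ hold with constants independent of $n$, and all dimensions are $O(n)$. By (b), convergence on the class requires $e^{\Omega(n)}$ evaluations per step. ∎

## 5. Comments related to the proposed techniques

### 5.1. Case of linear outputs

Theorems 1 and 2 include the case $F=0$. The factor in Theorem 2(c) is sharp there too. Replace (12) by
$$x_{k+1}=2x_k,\qquad z_{k+1}=Cx_k+\varphi(x_k),\qquad y_k=z_k+\omega_k.$$
The output is now linear, and the nonlinear term reaches it one step later. The proof of Theorem 3(a) again gives $\gamma^*=1$, now with $N=2$ and with $K$ polynomial in $n$, $m$ and $1/(1-\sigma)$. With $z_0=0$ the output does not depend on the digits. So the proof of Theorem 3(b) applies unchanged.

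### 5.2. Case of smooth nonlinearities

Theorem 3(b) also holds with $\varphi\in C^\infty$, if measurement noise of arbitrarily small energy is allowed. In the $k$-th copy of $g$, keep only the terms with $j<k+j_0$. The resulting $\tilde\varphi$ is smooth and belongs to $\mathcal F_\gamma$.

Put $\omega_k=\varphi(x_k)-\tilde\varphi(x_k)$. Then $\|\omega_k\|_\infty\le2^k\lambda^{k+j_0}$, so the energy of $\omega$ tends to zero as $j_0\to\infty$. The output is unchanged, and answers outside $\Omega_j$ still depend only on $v_0,\dots,v_{j-1}$. The rest of the proof is the same.

### 5.3. Scope of the bounds

The algorithm of Lemma 4 maintains an exponentially large candidate set, and its output may depend discontinuously on the data. We do not claim polynomial running time. Nor do we claim that the infinite family of constraints (10) can be checked in polynomial time.

The fraction one half is a worst case over the system matrices. For particular matrices, an existing LMI design may reach beyond $\gamma^*/2$. Theorem 3 also does not restrict designs that exploit an explicit formula for the nonlinearity.

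## 6. Illustrative examples

Both examples use the system $\Sigma_{n,d}$.

### 6.1. The limit of a constant gain

The observer of [1] takes the form
$$\hat x_{k+1}=2\hat x_k+L\big(y_k-C\hat x_k-\varphi(\hat x_k)\big).$$

**Proposition 1.** If $\gamma\ge\sqrt{2/d}$, then for every $L$ this observer diverges for some linear $\varphi\in\mathcal F_\gamma$ and some initial error.

*Proof.* The argument is the usual one for projection constants [21]. For $\varphi(x)=\Theta x/n$, the error matrix is $2\mathbb I-L(C+\Theta/n)$. It suffices to make $L(C+\Theta/n)$ singular.

If $LC$ is singular, take $\Theta=0$. Otherwise let $Z=(LC)^{-1}L$, with columns $z_i$. The rows of $C$ have norm $d^{-1/2}$, so
$$n=\operatorname{tr}(ZC)\le d^{-1/2}\sum_i\|z_i\|.$$
By Lemma 1(4), there are sign vectors $s\in\{\pm1\}^n$ and $b\in\{\pm1\}^m$ with $\alpha:=s^\top Zb/n\ge\sqrt{d/2}$. Take $\Theta=-bs^\top/\alpha$, whose entries have absolute value at most $\gamma$. Then $Zb\ne0$ and $Z(C+\Theta/n)Zb=0$. ∎

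### 6.2. An explicit observer below one half

For this system the range $\gamma<1/2$ is covered by a simple observer. Starting from $z=\hat x_k$, repeat the linear programming update
$$z\leftarrow z+\arg\min_{\Delta}\|y_k-Cz-\varphi_k(z)-C\Delta\|_\infty$$
$j$ times, where $(2\gamma)^j\le1/4$. Then set $\hat x_{k+1}=2z$.

Let $e=x_k-z$. Since $\|e\|_*\le\|Ce\|_\infty$, the choice $\Delta=e$ has cost at most $\gamma\|Ce\|_\infty+\|\omega_k\|_\infty$. By the triangle inequality, one update replaces $\|Ce\|_\infty$ by at most twice that cost. Hence
$$\|Ce_{k+1}\|_\infty\le\tfrac12\|Ce_k\|_\infty+\frac4{1-2\gamma}\|\omega_k\|_\infty,$$
which implies (4) for some $\mu,\nu$. Table 1 collects the conclusions.

**Table 1.** Observers for the class $\mathcal F_\gamma$ of $\Sigma_{n,d}$, with $d\ge16$ fixed.

| Range of $\gamma$ | Conclusion |
|---|---|
| $\gamma\ge\sqrt{2/d}$ | No constant gain works for the whole class |
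| $\gamma<1/2$ | A number of evaluations of the vector $\varphi_k$ independent of $n$ suffices |
| $1/2+4/d\le\gamma<1$ | Observers exist, but black-box observers need $e^{\Omega(n)}$ evaluations per step |
| $\gamma\ge1$ | Some member of the class has no observer |

## 7. Conclusion

For discrete-time systems with interval bounds on the slopes, detectability after widening the intervals by any fixed factor greater than two yields an $\mathcal H_\infty$ observer with polynomially many model evaluations per step. No factor smaller than two has this property. Constant-gain observers can lose an unbounded factor, so in the worst case their conservatism comes from the observer structure and cannot be removed by richer multipliers. It remains open whether some fixed fraction of $\gamma^*$ can always be reached in polynomial time.
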